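\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nested Speedy Rollout: The Cost of Improving\\ a Policy in Arbitrarily Large MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a logarithmic factor in the exponent, how many simulator calls are needed to improve a given policy in a Markov Decision Process (MDP) with arbitrarily many states and actions. The goal is to come within $\eps$ of every policy whose trajectory distribution is within Kullback--Leibler divergence $\kappa$ of the given one. If transitions are deterministic, it suffices to keep the best of $e^{O(\kappa/\eps)}$ rollouts. If they are random, known general planners have cost exponential in the horizon $H$. We give an algorithm, Nested Speedy Rollout, that uses $(2H)^{O(\kappa/\eps)}$ calls. It over-relaxes the difference of two successive Q-functions, and its error after $K$ rounds is $O((1+\kappa)/K)$ for every horizon. We prove that, for long horizons, every algorithm needs $H^{\Omega((\kappa/\eps)/\log(\kappa/\eps))}$ calls. When the competing policies have likelihood ratio at most $N$, we give a quasi-polynomial algorithm and prove that no algorithm is polynomial in $H$, $N$ and $1/\eps$. Thus best-of-$N$ sampling has no polynomial counterpart in stochastic environments.
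\end{abstract}

\begin{IEEEkeywords}
Reinforcement learning, Stochastic optimal control, Planning, Sample complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{einforcement} learning asks for good decisions in a Markov Decision Process (MDP) that can be sampled but not written down. Q-learning \cite{watkins} keeps a table of state-action values and becomes slow as the horizon grows. Speedy Q-learning \cite{sql} accelerates it with the difference of two successive estimates. John, Kamanchi and Bhatnagar \cite{gsql} add over-relaxation, which shortens the effective horizon of MDPs with self-loops, and they leave large state and action spaces as an open direction. For tables, the sample complexity is now known up to logarithmic factors, for both model-based \cite{li} and model-free \cite{modelfree} methods.

Without a table the situation is different. Sparse sampling \cite{kmn} has cost independent of the number of states but exponential in the horizon $H$. This is unavoidable in general, since one good action sequence can be hidden among exponentially many bad ones. Some structure must be assumed. We assume one that is often available: a reference policy $\pi_0$ under which good behaviour is not too unlikely. We use no features, function class or smoothness.

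If the transitions are deterministic, this structure is easy to exploit. One draws many rollouts of $\pi_0$ and replays the best. About $N$ rollouts compete with every policy whose trajectories are at most $N$ times more likely than under $\pi_0$, whatever the horizon. If the transitions are random, the best rollout may owe its reward to luck, and luck cannot be replayed. This paper determines how much that obstacle costs.

The idea of the algorithm is as follows. A step of policy improvement can lower the probability of a good policy's actions, but at each state the damage is bounded by the local gain in value. The difference of two successive Q-functions adds up these local gains over the future. Moving the policy towards that difference repairs the damage along the whole trajectory at once, so the horizon disappears from the convergence rate. The idea of the lower bound is that a planner must decide whether an outcome is due to its actions or to chance. This takes a power of $H$ observations, and each observation can be made a problem of the same kind.

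\subsection{Related work}
Regularized planning \cite{grill} and multilevel Monte Carlo \cite{beck} give costs polynomial in $1/\eps$ for a fixed discount factor, but not polynomial in the horizon. The method of \cite{meunier} also allows general action spaces, under a condition that ties the regularization to the discount factor. For optimal stopping, Goldberg and Chen \cite{goldberg} obtain a cost polynomial in $H$ at fixed accuracy. Recursive evaluation of gradient steps is used for multistage convex programs in \cite{zhang}. The role of likelihood ratios in best-of-$N$ sampling is studied in \cite{huang}, and the failure of return-based selection under random transitions is discussed in \cite{paster}. To our knowledge, no planner with cost polynomial in $H$ was known for the problem considered here, nor any lower bound like ours.

Several of our ingredients have precedents. Nested rollouts appear in \cite{yan}. Our trial step is a natural policy gradient step, whose standard analysis \cite{agarwal} needs a number of rounds proportional to the horizon. Taking a trial step before the actual one is the extragradient idea \cite{korpelevich}. The logarithm of our correction telescopes as in reward-weighted expectation-maximization \cite{dayan}, and it plays a role similar to the dilated bonuses of \cite{luo}. Geometrically increasing step sizes are used in \cite{xiao}. The exact sampler uses a standard Bernoulli factory, as in \cite{dughmi}. The last step of the lower bound uses the lazy simulation behind composition theorems in query complexity \cite{gavinsky}.

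\subsection{Our Contributions}
\begin{itemize}
\item We give a policy update that is monotone and converges at a rate independent of the horizon. It can be sampled exactly from rollouts, at a cost independent of the numbers of states and actions (Theorem~\ref{thm:kl}).
\item We show that increasing step sizes give a quasi-polynomial planner against policies of bounded likelihood ratio (Theorem~\ref{thm:ratio}).
\item We prove lower bounds for all adaptive planners. They match Theorem~\ref{thm:kl} up to a logarithmic factor in the exponent and rule out a polynomial version of Theorem~\ref{thm:ratio} (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Background}
An episode starts at $s_0$ and has $H$ steps. At step $t$ the agent takes an action $a_t\in A$ and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. We let each state record its whole history, so the states form a tree. The total reward is then a function $r(s_H)\in[0,1]$ of the terminal state. The state and action sets are countable and otherwise arbitrary.

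For a randomized policy $\pi$, let $V^\pi(s)$ be the expected reward from $s$, and put
\[
Q^\pi(s,a)\coloneqq\E[V^\pi(s')\,|\,s,a],\qquad J(\pi)\coloneqq V^\pi(s_0).
\]
A \emph{rollout} of $\pi$ from $(s,a)$ takes action $a$ at $s$ and follows $\pi$ to the end. Its reward has mean $Q^\pi(s,a)$.

A reference policy $\pi_0$ is given, and we discard the states and actions that it reaches with probability zero. For a policy $\mu$, define the likelihood ratio and the Kullback--Leibler divergence by
\[
\rho_\mu(s_t)\coloneqq\prod_{j<t}\frac{\mu(a_j|s_j)}{\pi_0(a_j|s_j)},\qquad
\KL(\mu)\coloneqq\E_\mu\log\rho_\mu(s_H).
\]

One \emph{call} draws an action from $\pi_0(\cdot|s)$, or a next state from $P(\cdot|s,a)$, at any state $s$ seen so far. A terminal state is returned with its reward. A \emph{planner} plays a real episode and may make calls before each action. Its \emph{return} is its expected reward, and its \emph{cost} is its expected number of calls in the episode. The calls are independent of the real transitions, so a planner acts as a randomized policy and its return is at most $\sup_\pi J(\pi)$. It is \emph{within $\eps$ of} $\mu$ if its return is at least $J(\mu)-\eps$.

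Let $T_{\KL}(H,\kappa,\eps)$ be the least worst-case cost of a planner that, in every MDP, is within $\eps$ of every $\mu$ with $\KL(\mu)\le\kappa$. Define $T_\infty(H,N,\eps)$ in the same way for the policies with $\rho_\mu\le N$, in MDPs with two actions and known reference probabilities.

\textit{Remark.} A discounted MDP with rewards $R_t\in[0,1]$ fits this model with $r=(1-\gamma)\sum_{t<H}\gamma^tR_t$. Taking $H=\lceil\log(1/\eps)/(1-\gamma)\rceil$ changes normalized returns by at most $\eps$.

Logarithms are natural and $\|\cdot\|$ is the supremum norm. We use two standard facts. If the log-probabilities of two distributions differ by at most $\xi$, their total variation distance is at most $\xi$. If two policies are within total variation distance $\xi$ at every state, their values differ by at most $H\xi$.

\subsection{Deterministic transitions}\label{sec:det}
Fix $\mu$, and let $y$ be the largest number such that the event $E=\{r\ge y\}$ has probability at least $\eps$ under $\mu$. Then $J(\mu)\le y+\eps$. Let $p$ be the probability of $E$ under $\pi_0$. If $\rho_\mu\le N$, then $p\ge\eps/N$. If $\KL(\mu)\le\kappa$, the data processing inequality gives $p\ge e^{-(\kappa+\log2)/\eps}$. With deterministic transitions, replaying the best of $\lceil p^{-1}\log(1/\eps)\rceil$ rollouts is therefore within $2\eps$ of $\mu$. The number of rollouts does not depend on $H$.

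\section{Nested Speedy Rollout}
This section describes the algorithm and states the results.

\subsection{Algorithm}
Fix $\theta\coloneqq1/64$ and define
\[
\varphi(b)\coloneqq1+2\min\{\max\{b,0\},\theta\}.
\]
Given a policy $\pi$ and a step size $\eta>0$, we form a trial policy $\pi^+$ and then a new policy $\pi'=\mathcal U_\eta\pi$:
\begin{align}
\pi^+(a|s)&\propto\pi(a|s)\exp\big(\eta Q^\pi(s,a)\big),\label{eq:trial}\\
\pi'(a|s)&\propto\pi^+(a|s)\,\varphi\big(\eta\,[Q^{\pi^+}(s,a)-Q^\pi(s,a)]\big).\label{eq:corr}
\end{align}
To first order in $\eta$, the log-probabilities move in the direction $Q^\pi+2(Q^{\pi^+}-Q^\pi)$. This is an over-relaxation of two successive Q-functions with relaxation parameter $2$.

Nested Speedy Rollout (NSR) with $K$ rounds plays $\pi_K$, where $\pi_{k+1}=\mathcal U_\theta\pi_k$. No policy or Q-function is ever stored. Algorithm~\ref{alg} samples from $\pi_K$ exactly, by recursion.

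\begin{algorithm}[t]
\caption{Nested Speedy Rollout}\label{alg}
At each real state $s$, play \textsc{Act}$(K,s)$.

\medskip
\textsc{Act}$(k,s)$, which samples from $\pi_k(\cdot|s)$:
\begin{algorithmic}[1]
\STATE \textbf{if} $k=0$ \textbf{then return} $a\sim\pi_0(\cdot|s)$
\LOOP
\STATE $a\leftarrow$ \textsc{Trial}$(k-1,s)$
\STATE $r^+\leftarrow$ reward of a rollout of \textsc{Trial}$(k-1,\cdot)$ from $(s,a)$
\STATE $r^-\leftarrow$ reward of a rollout of \textsc{Act}$(k-1,\cdot)$ from $(s,a)$
\STATE \textbf{return} $a$ with probability $\frac{1+2\theta(r^+-r^-)}{1+2\theta}$
\ENDLOOP
\end{algorithmic}

\medskip
\textsc{Trial}$(k,s)$, which samples from $\pi_k^+(\cdot|s)$:
\begin{algorithmic}[1]
\LOOP
\STATE $a\leftarrow$ \textsc{Act}$(k,s)$, and draw $n\sim\mathrm{Poisson}(\theta)$
\STATE $r_1,\dots,r_n\leftarrow$ rewards of independent rollouts of \textsc{Act}$(k,\cdot)$ from $(s,a)$
\STATE \textbf{return} $a$ with probability $\prod_{i=1}^n r_i$
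\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Finite time performance bounds}
\begin{theorem}\label{thm:kl}
NSR with $K\ge1$ rounds has cost at most $(2H)^{2K+1}$. Its return is nondecreasing in $K$, and for every policy $\mu$,
\[
J(\pi_K)\ge J(\mu)-\frac{64\,\KL(\mu)+8}{K}.
\]
\end{theorem}

Against policies of bounded likelihood ratio, increasing step sizes reduce the number of rounds to a polylogarithm of $1/\eps$.

\begin{theorem}\label{thm:ratio}
Suppose that $A$ is finite and the probabilities $\pi_0(a|s)$ are known. Let $N\ge1$ and $0<\eps\le1/2$. There is a planner that is within $\eps$ of every $\mu$ with $\rho_\mu\le N$ and has cost
\[
\Big(\frac{|A|HK}{\eps}\Big)^{O(K)},\qquad K=O\Big(\log\frac N\eps\,\log\frac1\eps\Big).
\]
\end{theorem}

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for $0<\eps\le1/8$.
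\begin{enumerate}
\item[(a)] If $\kappa\ge1$, $\Lambda\coloneqq\kappa/\eps\ge C$ and $H\ge\Lambda^{16}$, then
\[
T_{\KL}(H,\kappa,\eps)\ge H^{c\Lambda/\log\Lambda}.
\]
\item[(b)] If $N\ge2$, $N/\eps\ge C$ and $H\ge(\log(N/\eps))^{16}$, then
\[
T_\infty(H,N,\eps)\ge H^{c\left(\log\frac1\eps+\frac{\log N}{\log\log(8N)}\right)}.
\]
\end{enumerate}
Both bounds hold with two actions, uniform $\pi_0$ and known transitions, even if the planner may query the reward of any terminal state.
\end{theorem}

\subsection{Comparison to best-of-$N$ sampling}
Taking $K=\lceil72\Lambda\rceil$ in Theorem~\ref{thm:kl} gives the following.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:lower}(a),
\[
\frac{c\,\Lambda}{\log\Lambda}\le\frac{\log T_{\KL}(H,\kappa,\eps)}{\log H}\le O(\Lambda).
\]
\end{corollary}

There are two cases to compare with Section~\ref{sec:det}.
\begin{enumerate}
\item \emph{Bounded divergence.} Deterministic planning costs $He^{O(\Lambda)}$. Random transitions change the base of this exponential from a constant to the horizon, up to the factor $\log\Lambda$ in the exponent. For fixed $\kappa$ and $\eps$ the cost is polynomial in $H$, but the degree must grow almost linearly with $\kappa/\eps$.
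\item \emph{Bounded likelihood ratio.} Deterministic planning costs $\tilde O(HN/\eps)$. With random transitions the cost is quasi-polynomial and cannot be polynomial. For example, $H=N$ and $\eps=1/8$ require $N^{\Omega(\log N/\log\log N)}$ calls, while $N=2$ and $\eps=1/H$ require $H^{\Omega(\log H)}$ calls.
\end{enumerate}

\section{Theoretical analysis}
The proofs are arranged as follows.
\begin{enumerate}
\item \textbf{Lemma \ref{lem:improve}} shows that the update keeps a quarter of the trial policy's gain in value.
\item \textbf{Lemma \ref{lem:like}} bounds the change in each log-probability by a telescoping term. With \textbf{Lemma \ref{lem:sample}}, on exact sampling, this proves Theorem~\ref{thm:kl}.
\item \textbf{Lemma \ref{lem:geo}} treats increasing step sizes and inexact updates, and leads to Theorem~\ref{thm:ratio}.
\item \textbf{Lemmas \ref{lem:value}--\ref{lem:master}} construct the hard MDPs and prove Theorem~\ref{thm:lower}.
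\end{enumerate}

\subsection{One round}
Fix $\pi$ and any $\eta>0$. Write $V,V^+,V'$ and $Q,Q^+,Q'$ for the value functions of $\pi,\pi^+,\pi'$. Define
\[
B(s)\coloneqq\eta\,(V^+(s)-V(s)),\quad B(s,a)\coloneqq\E[B(s')\,|\,s,a].
\]
Thus $B(s,a)$ is the argument of $\varphi$ in \eqref{eq:corr}. At a fixed nonterminal state $s$, we regard
\[
x\coloneqq\eta\,(Q(s,a)-V(s)),\qquad b\coloneqq B(s,a)
\]
as functions of $a$. We write $\E_\pi$, $\E_+$ and $\E_{\pi'}$ for expectations over $a$ under $\pi$, $\pi^+$ and $\pi'$. Put
\[
Z\coloneqq\log\E_\pi e^x,\qquad G\coloneqq\E_+x,\qquad \bar b\coloneqq\E_+b .
\]
Since $\E_\pi x=0$, Jensen's inequality gives $Z\ge0$. The difference $G-Z$ is the divergence of $\pi^+(\cdot|s)$ from $\pi(\cdot|s)$. Using also $V^+(s)=\E_+Q^+(s,a)$, we get
\begin{equation}\label{eq:basic}
0\le Z\le G,\qquad B(s)=\bar b+G .
\end{equation}
As $B$ vanishes at terminal states, backward induction shows that $B\ge0$ everywhere.

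\begin{lemma}\label{lem:improve}
At every state, $\eta\,(V'-V)\ge B/4$.
\end{lemma}
\begin{proof}
For $v\ge0$ define
\[
U(v)\coloneqq\frac v4+\frac1{4\theta}\int_0^v\min\{t,\theta\}\,dt .
\]
This function is convex, and its derivative $\dot U$ lies in $[1/4,1/2]$. We prove the stronger statement $\eta(V'-V)\ge U(B)$ by backward induction. Both sides vanish at terminal states. At any other state $s$, the induction hypothesis and Jensen's inequality give $\eta(Q'-Q)(s,a)\ge U(b)$. Hence
\begin{equation}\label{eq:split}
\eta\,(V'(s)-V(s))\ge\E_{\pi'}x+\E_{\pi'}U(b).
\end{equation}
Let $m\coloneqq\min\{b,\theta\}$ and $u\coloneqq1-\varphi(b)/\E_+\varphi(b)$. Since $\varphi(b)=1+2m$, we have $|u|\le2\theta$ and $\E_+u^2\le4\Var_+(m)$.

The first term in \eqref{eq:split} equals $G-\E_+[xu]$. For all real $x$ and all $y<1$,
\[
xy\le x+e^{-x}-1+y^2 .
\]
Indeed, the minimum over $x$ of $e^{-x}+(1-y)x$ is $(1-y)(1-\log(1-y))$, which is at least $1-y^2$. Take $y=2u$ and note that $\E_+e^{-x}=e^{-Z}\le1$. This gives $2\E_+[xu]\le G+16\Var_+(m)$, so
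\begin{equation}\label{eq:first}
\E_{\pi'}x\ge G/2-8\Var_+(m).
\end{equation}

For the second term, $U$ and $\varphi$ are both nondecreasing, so $\E_{\pi'}U(b)\ge\E_+U(b)$. Since $\dot U$ is nondecreasing with Lipschitz constant $1/(4\theta)$,
\[
U(b)\ge U(\bar b)+\dot U(\bar b)(b-\bar b)+2\theta\big(\dot U(b)-\dot U(\bar b)\big)^2 .
\]
We take expectations and use $\dot U(b)=1/4+m/(4\theta)$ to obtain
\begin{align}
\E_{\pi'}U(b)&\ge U(\bar b)+\frac{\Var_+(m)}{8\theta}\nonumber\\
&\ge U(B(s))-G/2+8\Var_+(m).\label{eq:second}
\end{align}
The last step uses \eqref{eq:basic}, $\dot U\le1/2$ and $\theta=1/64$. Adding \eqref{eq:first} and \eqref{eq:second} completes the induction.
\end{proof}

\begin{lemma}\label{lem:like}
Let $\Phi(s)\coloneqq\eta V(s)+\log\varphi(B(s))$. If $s$ is nonterminal and $B(s)\le\theta$, then for every action $a$,
\[
\log\frac{\pi'(a|s)}{\pi(a|s)}\ge\E[\Phi(s')\,|\,s,a]-\Phi(s).
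\]
\end{lemma}
\begin{proof}
The left side equals
\[
x-Z+\log\varphi(b)-\log\E_+\varphi(b).
\]
The function $\varphi$ is concave on $[0,\infty)$, and $\log\varphi$ has slope at least $1$ on $[0,\theta]$. By \eqref{eq:basic},
\[
\log\E_+\varphi(b)\le\log\varphi(B(s)-G)\le\log\varphi(B(s))-Z .
\]
So the left side is at least $x+\log\varphi(b)-\log\varphi(B(s))$. Finally, $\log\varphi$ is concave on $[0,\infty)$, which gives $\log\varphi(b)\ge\E[\log\varphi(B(s'))\,|\,s,a]$.
\end{proof}

\subsection{Constant step size}
When $\eta=\theta$ we have $0\le B\le\theta$ everywhere, because values lie in $[0,1]$.

\begin{lemma}\label{lem:sample}
The procedures \textsc{Act}$(k,s)$ and \textsc{Trial}$(k,s)$ sample exactly from $\pi_k(\cdot|s)$ and $\pi_k^+(\cdot|s)$. An episode of \textsc{Act}$(K,\cdot)$ has cost at most $(2H)^{2K+1}$.
\end{lemma}
\begin{proof}
We use induction on $k$. \textsc{Trial}$(k,s)$ accepts a proposal $a$ with probability
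\[
\E\big[Q^{\pi_k}(s,a)^n\big]=\exp\big(\theta\,(Q^{\pi_k}(s,a)-1)\big)\ge e^{-\theta}.
\]
Its output therefore has the law \eqref{eq:trial}. \textsc{Act}$(k+1,s)$ accepts $a$ with probability $\varphi(B(s,a))/(1+2\theta)\ge1/(1+2\theta)$, so its output has the law \eqref{eq:corr}.

Let $t_k$ and $t_k^+$ bound the expected numbers of calls for drawing one action with these procedures and making one transition. A rollout costs at most $H$ times as much. By Wald's identity we may take $t_0=2$ and
\[
t_k^+=e^\theta(1+\theta H)\,t_k,\qquad t_{k+1}=(1+2\theta)(1+2H)\,t_k^+ .
\]
Then $t_{k+1}\le4H^2t_k$, so $Ht_K\le(2H)^{2K+1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:kl}}]
Lemma~\ref{lem:sample} gives the cost, and Lemma~\ref{lem:improve} shows that $J_k\coloneqq J(\pi_k)$ is nondecreasing. Let $B_k$ be the function $B$ of round $k$. We sum Lemma~\ref{lem:like} along a trajectory of $\mu$. Since $\Phi=\theta r$ at terminal states,
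\begin{align*}
\E_\mu\sum_{t<H}\log\frac{\pi_{k+1}(a_t|s_t)}{\pi_k(a_t|s_t)}
&\ge\theta\,(J(\mu)-J_k)-2B_k(s_0).
\end{align*}
Lemma~\ref{lem:improve} gives $2B_k(s_0)\le8\theta(J_{k+1}-J_k)$. Summing over $k<K$ yields
\[
\E_\mu\sum_{t<H}\log\frac{\pi_K(a_t|s_t)}{\pi_0(a_t|s_t)}\ge\theta K(J(\mu)-J_K)-8\theta .
\]
By Gibbs' inequality at each state, the left side is at most $\KL(\mu)$. Dividing by $\theta K$ proves the theorem.
\end{proof}

\subsection{Increasing step sizes}
For larger $\eta$, Lemma~\ref{lem:like} does not apply at states with $B(s)>\theta$. We choose the step sizes so that, at such a state, the next policy is already as good as the one we compete with. Set
\begin{gather*}
I\coloneqq\lceil\log_2(4/\eps)\rceil,\qquad L\coloneqq\log(4N/\eps),\\
n\coloneqq\lceil512(L+1)\rceil+16I,\qquad K\coloneqq nI.
\end{gather*}
Phase $i\in\{0,\dots,I-1\}$ consists of the rounds $k$ with $in\le k<(i+1)n$. It uses the step size $\eta_k\coloneqq2^i\theta/4\le1/\eps$.

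\begin{lemma}\label{lem:geo}
Suppose that, for each $k<K$, the log-probabilities of $\pi_{k+1}$ and $\mathcal U_{\eta_k}\pi_k$ differ by at most $\xi\le\eps/(4KH)$. Then $J(\pi_K)\ge J(\mu)-3\eps/4$ for every $\mu$ with $\rho_\mu\le N$.
\end{lemma}
\begin{proof}
Define
\[
W(s)\coloneqq\E_\mu\Big[r(s_H)\,\mathbf 1\Big\{\min_{0\le t\le H}\rho_\mu(s_t)\ge\frac\eps4\Big\}\,\Big|\,s\Big].
\]
This is a martingale under $\mu$. Summing over the states at which $\rho_\mu$ first falls below $\eps/4$ shows that this happens with $\mu$-probability at most $\eps/4$. Hence $W(s_0)\ge J(\mu)-\eps/4$. Moreover, if $W(s)>0$ then $\rho_\mu(s)\ge\eps/4$, so the log-likelihood ratio accumulated after $s$ is at most $L$.

Let $V_k,B_k,\Phi_k$ be the functions $V,B,\Phi$ for the exact update of $\pi_k$, and put $e_k\coloneqq W-V_k-kH\xi$. Lemma~\ref{lem:improve} gives
\begin{equation}\label{eq:mono}
e_{k+1}\le e_k-\frac{B_k}{4\eta_k}\le e_k .
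\end{equation}
We show by induction on $i$ that $e_{in}\le2^{-i}$ at all states. This is clear for $i=0$. Assume it for $0,\dots,i$, and let $\bar k=(i+1)n$. Then
\begin{equation}\label{eq:small}
\eta_ke_k\le\theta/4\quad\text{at all states, for all }k<\bar k .
\end{equation}

Call a state \emph{settled} in round $k<\bar k$ if $e_k\le0$ or $B_k>\theta$ there. Terminal states are settled. By \eqref{eq:mono} and \eqref{eq:small}, a settled state has $e_{k+1}\le0$, so it remains settled. It also satisfies $\log\varphi(B_k)\ge\eta_ke_k$, because $\log(1+2\theta)\ge\theta/4$. That is,
\begin{equation}\label{eq:settled}
\Phi_k\ge\eta_k(W-kH\xi)\quad\text{at settled states.}
\end{equation}

Fix a state $s$ with $e_{\bar k}(s)>0$, so that $W(s)>0$. Run $\mu$ from $s$, and let $\tau_k$ be the first time at which the state is settled in round $k$. The sums over $t$ below start at $s$. Lemma~\ref{lem:like} applies before $\tau_k$. With \eqref{eq:settled}, optional stopping for $W$, and \eqref{eq:mono}, it gives
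\begin{multline}\label{eq:round}
\E\sum_{t<\tau_k}\log\frac{\pi_{k+1}(a_t|s_t)}{\pi_k(a_t|s_t)}\ge\eta_ke_k(s)-2B_k(s)-H\xi\\
\ge\eta_ke_k(s)-8\eta_k\big(e_k(s)-e_{k+1}(s)\big)-H\xi .
\end{multline}

We sum this over $k<\bar k$. The times $\tau_k$ are nonincreasing in $k$. So the rounds with $\tau_k>t$ are $0,\dots,k(t)-1$, for an index $k(t)$ determined by $s_t$. The left sides therefore add up to
\[
\E\sum_t\log\frac{\pi_{k(t)}(a_t|s_t)}{\pi_0(a_t|s_t)}\le\E\sum_t\log\frac{\mu(a_t|s_t)}{\pi_0(a_t|s_t)}\le L .
\]
On the right of \eqref{eq:round}, the first terms are positive and add up to at least $n2^i(\theta/4)e_{\bar k}(s)$. The second terms telescope within each phase, and by \eqref{eq:small} they subtract at most $2\theta$ per phase. The third terms subtract at most $1$ in total. Thus
\[
e_{\bar k}(s)\le2^{-i}\,\frac{256(L+1)+8I}{n}\le2^{-i-1},
\]
which completes the induction. Finally,
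\[
J(\pi_K)\ge W(s_0)-2^{-I}-KH\xi\ge J(\mu)-3\eps/4.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ratio}}]
We define ideal policies $\sigma_k,\pi_k$ together with implemented policies $\tilde\sigma_k,\tilde\pi_k$, starting from $\tilde\pi_0=\pi_0$. Let $\tilde Q_k$ and $\tilde Q_k^+$ be the exact Q-functions of the \emph{implemented} policies $\tilde\pi_k$ and $\tilde\sigma_k$. Put
\[
\sigma_k\propto\pi_k\,e^{\eta_k\tilde Q_k},\qquad
\pi_{k+1}\propto\sigma_k\,\varphi\big(\eta_k(\tilde Q_k^+-\tilde Q_k)\big).
\]
When unrolled, these formulas express each ideal policy at $s$ through $\pi_0(\cdot|s)$ and at most $2K|A|$ Q-values of earlier implemented policies. The corresponding implemented policy replaces each of these values by the mean of $m$ fresh rollouts and samples from the result. The definitions are made in the order $\tilde\pi_0,\tilde\sigma_0,\tilde\pi_1,\dots$, so they are not circular.

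Each estimate is unbiased, with mean absolute error at most $m^{-1/2}$. The log-weights are $(3/\eps)$-Lipschitz in each estimate, since $\log\varphi$ is $2$-Lipschitz. Changing log-weights by at most $d$ changes log-probabilities by at most $2d$. So each implemented policy is within total variation distance $12K|A|/(\eps\sqrt m)$ of its ideal version at every state. Their values differ by at most
\[
\zeta\coloneqq\frac{12HK|A|}{\eps\sqrt m}.
\]

In particular $\|\tilde Q_k-Q^{\pi_k}\|\le\zeta$. The log-probabilities of $\sigma_k$ and of the exact trial policy $\pi_k^+$ then differ by at most $2\zeta/\eps$, so $\|\tilde Q_k^+-Q^{\pi_k^+}\|\le3H\zeta/\eps$. Hence the log-probabilities of $\pi_{k+1}$ and $\mathcal U_{\eta_k}\pi_k$ differ by at most $\xi=18H\zeta/\eps^2$. A value of $m$ polynomial in $|A|HK/\eps$ makes $\xi\le\eps/(4KH)$, and so also $\zeta\le\eps/4$. Lemma~\ref{lem:geo} now gives $J(\tilde\pi_K)\ge J(\mu)-\eps$.

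The recursion has depth $2K$, and each level multiplies the cost by $O(K|A|mH)$. This gives the stated cost.
\end{proof}

\subsection{The hard MDPs}
Fix an integer $K\ge1$, a number $q\in(0,1/4]$ and a horizon $H\ge(60K/q)^8$. Define
\begin{gather*}
D\coloneqq\Big\lfloor\frac{H-1}K\Big\rfloor,\qquad g\coloneqq(1-3q)^K,\qquad\nu\coloneqq\frac{qg}{8K},\\
d\coloneqq\frac{q\sqrt D}2,\qquad\lambda\coloneqq\frac{\log(1/\nu)}d,\qquad R\coloneqq\big\lfloor(4\lambda)^{-1/3}\big\rfloor .
\end{gather*}
We have $D\ge H/(2K)$, $d\ge1$ and $\log(1/\nu)\le4K/q$. Therefore $\lambda\le12(K/q)^2/\sqrt H$, and
\begin{equation}\label{eq:R}
R\ge2H^{1/12}.
\end{equation}

Let $Y_D$ be a sum of $D$ independent uniform signs. Let $z$ be the largest of its values with $\Pr(Y_D\ge z)\ge q$. Its values are two apart and each has probability at most $1/\sqrt D$, so
\begin{equation}\label{eq:tail}
\Pr(Y_D>z-2d)\le q+(d+1)/\sqrt D\le2q .
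\end{equation}
Define $p(y)\coloneqq1/(1+e^{-\lambda(y-z+d)})$. Then $p(y)\ge1-\nu$ for $y\ge z$, and $p(y)\le\nu$ for $y\le z-2d$. Both $\log p$ and $\log(1-p)$ are $\lambda$-Lipschitz.

\emph{Blocks.} A block lasts $D$ steps. In each step the agent chooses a bit and the environment then tosses a fair coin. This produces a string $u\in\{0,1\}^{2D}$ with actions in the odd positions and coins in the even ones. The last transition also draws a uniform index $j\in\{1,\dots,M\}$, where $M$ will be large. We call $(u,j)$ an \emph{exit}.

Each block has a hidden \emph{type} in $\{0,1\}$. The odd positions are \emph{active} in type $1$, and the even positions are active in type $0$. Draw an independent uniform sign $\sigma(v)$ for each binary string $v$ of length less than $2D$. Define the score
\[
Y(u)\coloneqq\sum_{\ell\text{ active}}\sigma(u_1\cdots u_{\ell-1})\,(-1)^{u_\ell}.
\]
Given the signs, each exit $(u,j)$ independently receives the \emph{label} $1$ with probability $p(Y(u))$, and the label $0$ otherwise. The score is thus set by the agent in type $1$ and by chance in type $0$.

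\emph{Layers.} We use $K$ layers of blocks. Layer $1$ is a single root block. For $k<K$, each exit in layer $k$ leads to its own block in layer $k+1$, whose type is the label of that exit. Every block uses fresh randomness. The labels in layer $K$ are the rewards. The reference policy is uniform. States record only bits and indices, so the types, signs and labels affect nothing but the reward function.

Call the resulting instance \emph{regular} if, for every block and every $u$, the fraction of exits $(u,j)$ with label $1$ is within $\nu$ of $p(Y(u))$. The number of these conditions is polynomial in $M$. By Hoeffding's inequality, each fails with probability at most $2e^{-2M\nu^2}$. So the probability of regularity tends to $1$ as $M\to\infty$.

\begin{lemma}\label{lem:value}
Consider a regular instance. If the root has type $0$, every policy has value at most $1-g$. If the root has type $1$, some policy with likelihood ratio at most $q^{-K}$ has value at least $1-g/16$.
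\end{lemma}
\begin{proof}
In a block of type $0$, the score has the law of $Y_D$ under every policy. By \eqref{eq:tail}, the exit has label $1$ with probability at most $2q+2\nu\le3q$. So with probability at least $g$, all $K$ labels on the trajectory are $0$.

In a block of type $1$, the two actions add opposite signs to the score. Under $\pi_0$ the partial scores form a simple random walk. Let $h(s)$ be the probability under $\pi_0$ of finishing the block from $s$ with score at least $z$. Define $h(s,a)$ likewise, given the action $a$. The coins do not change $h$. The policy that plays $a$ with probability $h(s,a)/(2h(s))$ therefore has likelihood ratio $h(s)/\Pr(Y_D\ge z)\le1/q$ within the block. It always finishes with score at least $z$, so its exit has label $1$ with probability at least $1-2\nu$. Use this policy in blocks of type $1$ where $h>0$, and $\pi_0$ elsewhere. Its value is at least $1-2K\nu\ge1-g/16$.
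\end{proof}

Next we show that a few labels say little about the type.

\begin{lemma}\label{lem:couple}
Fix $n$ distinct exits of a block and any labels for them. Let $L_0$ and $L_1$ be the probabilities of these labels in types $0$ and $1$. Then $|\log L_1-\log L_0|\le2\lambda n^2$.
\end{lemma}
\begin{proof}
The strings of the exits span a subtree of the binary tree of depth $2D$. At most $n-1$ nodes have both children in this subtree. Deleting the edges that leave these nodes splits the subtree into disjoint paths.

Every remaining edge has its own sign. So the increments at the active positions of the paths are independent uniform signs, and they are independent of the signs on deleted edges. On each path, the numbers of odd and even positions differ by at most one. We can therefore couple the two types so that their total increments on each path differ by at most one.

Each string meets at most $n$ paths and $n-1$ deleted edges, and a deleted edge is active in only one type. Under the coupling, the two scores of each exit thus differ by less than $2n$. Given the signs, the probability of the labels is a product of $n$ factors of the form $p(Y)$ or $1-p(Y)$. The two coupled products are within a factor $e^{2\lambda n^2}$ of each other, and so are their expectations.
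\end{proof}

\begin{lemma}\label{lem:compose}
Consider a randomized adaptive algorithm that queries rewards and outputs a number in $[0,1]$. Suppose that it makes at most $T$ queries in expectation under each root type. Then its expected outputs under the two root types differ by at most $(2/R)^KT$.
\end{lemma}
\begin{proof}
We first simulate the labels of one block while rarely reading its type. Repeated queries are answered from memory. At the $n$th new query, let $p_b$ be the conditional probability of the label $1$ in type $b$, given the block's earlier answers. Both $p_0$ and $p_1$ can be computed without knowing the type. Draw a fresh uniform $X\in[0,1]$ and answer $\mathbf 1\{X<p_b\}$, where $b$ is the true type. The answers have exactly the correct law. The simulator needs to read $b$ only if $X$ lies between $p_0$ and $p_1$, and it reads $b$ at most once.

Lemma~\ref{lem:couple}, applied to $n$ exits and to $n-1$ exits, gives $|\log(p_1/p_0)|\le4\lambda n^2$. For $n<R$ it follows that $|p_1-p_0|\le4\lambda R^2\le1/R$. Let $F$ be the number of new queries to the block. The probability that its type is read is at most
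\begin{equation}\label{eq:read}
\frac1R\sum_{n<R}\Pr(F\ge n)+\Pr(F\ge R)\le\frac2R\,\E F .
\end{equation}

Let $\mathcal A_K$ be the given algorithm, which queries labels in layer $K$. Given their types, the blocks of this layer are independent, so we may replace each by its simulator. Reading a type is a query to a label in layer $K-1$. We obtain an algorithm $\mathcal A_{K-1}$ that queries only layer $K-1$ and has the same output law as $\mathcal A_K$. Summing \eqref{eq:read} over the blocks shows that it makes at most $(2/R)T$ queries in expectation.

After $K$ such replacements we have an algorithm $\mathcal A_0$ whose only possible query is the type of the root. It makes this query with probability at most $(2/R)^KT$. Unless it does, its run is identical for the two root types.
\end{proof}

\begin{lemma}\label{lem:master}
Let $\alpha\in(0,1]$. Suppose that a planner of cost $T$ is, in every MDP of the kind in Theorem~\ref{thm:lower}, within $\alpha g/4$ of every $\mu$ that satisfies both
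\[
\rho_\mu\le\max\{2,2\alpha q^{-K}\},\quad\KL(\mu)\le\log2+\alpha K\log\tfrac1q .
\]
Then $T+1\ge(\alpha g/8)\,H^{K/12}$.
\end{lemma}
\begin{proof}
We add an initial step with two actions. One leads to the sure reward $1-g/2$, and the other enters the root block. We pad all trajectories to length $H$ with steps that do not affect the reward. Choose $M$ so that, for either root type, the instance is regular with probability at least $1-\alpha g/32$.

On a regular instance with root type $0$, Lemma~\ref{lem:value} bounds every return by $1-g/2$. With root type $1$, let $\mu$ enter the root block with probability $\alpha$ and then follow the policy of Lemma~\ref{lem:value}. Elsewhere it follows $\pi_0$. This $\mu$ satisfies both constraints and has value at least $1-g/2+7\alpha g/16$. The planner's return is then at least $1-g/2+3\alpha g/16$.

Averaged over the random instance, the planner's returns under the two root types differ by at least $3\alpha g/16-2\alpha g/32=\alpha g/8$. The transitions are known, so we can simulate a whole episode of the planner and output its reward with at most $T+1$ reward queries in expectation. Lemma~\ref{lem:compose} and \eqref{eq:R} give the claim.
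\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
We apply Lemma~\ref{lem:master} with three choices of parameters. Note that $q=1/(6K)$ gives $g\ge1/2$.

(a) Let $K$ be the largest integer with $K\log(6K)\le\Lambda/32$, so that $K=\Theta(\Lambda/\log\Lambda)$. Take $q=1/(6K)$ and $\alpha=8\eps$. Then $\alpha g/4\ge\eps$, and the divergence constraint is at most $\log2+\kappa/4\le\kappa$. Also $60K/q=360K^2\le\Lambda^2$, so $H$ is large enough. We obtain $T+1\ge(\eps/2)H^{K/12}$. Since $\eps\ge1/\Lambda\ge H^{-1/16}$, part (a) follows when $C$ is large.

(b) Let $K_1\ge0$ be the largest integer with $2(6K_1)^{K_1}\le N$, where $0^0=1$. Let $K_2=\lfloor\log_{16}(1/(4\eps))\rfloor$ and $K=\max\{K_1,K_2\}$. When $C$ is large, so is $K$, and
\[
K=\Theta\Big(\log\frac1\eps+\frac{\log N}{\log\log(8N)}\Big).
\]
If $K=K_1$, take $q=1/(6K)$ and $\alpha=1$. Otherwise take $q=1/4$ and $\alpha=g=4^{-K}$. In both cases the ratio constraint is at most $N$, and $\alpha g/4\ge\eps$. For large $C$ we also have $60K/q\le(\log(N/\eps))^2$, so $H$ is large enough. We obtain $T+1\ge16^{-K}H^{K/12}/8$, and part (b) follows.
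\end{proof}

\section{Conclusion and Future Work}
A reference policy makes planning polynomial in the horizon, at fixed divergence and accuracy, with no assumption on the state or action space. The degree of the polynomial is $\kappa/\eps$ up to a logarithmic factor. The upper bound comes from combining two successive Q-functions with over-relaxation. The lower bound comes from the cost of separating the effect of actions from the effect of chance, a cost that is absent in deterministic environments.

The bounds do not match exactly. The exponents in Theorems~\ref{thm:kl} and~\ref{thm:lower}(a) differ by a factor $\log(\kappa/\eps)$. For bounded likelihood ratios, the upper exponent is a product of two logarithms while the lower exponent is essentially their sum. Closing these gaps is open. The results are worst-case statements with unoptimized constants, and no experiments are reported. It would be useful to know which assumptions on the MDP, or on a learned approximation of the Q-functions, allow each round to be stored rather than recomputed. The cost could then grow linearly with the number of rounds.

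\begin{thebibliography}{99}
\bibitem{watkins} C. Watkins and P. Dayan, ``Q-learning,'' \emph{Machine Learning}, vol. 8, 1992.
\bibitem{sql} M. G. Azar, R. Munos, M. Ghavamzadeh and H. J. Kappen, ``Speedy Q-learning,'' in \emph{NeurIPS}, 2011.
\bibitem{gsql} I. John, C. Kamanchi and S. Bhatnagar, ``Generalized Speedy Q-learning,'' arXiv:1911.00397, 2019.
\bibitem{li} G. Li, Y. Wei, Y. Chi and Y. Chen, ``Breaking the sample size barrier in model-based reinforcement learning with a generative model,'' arXiv:2005.12900, 2020.
\bibitem{modelfree} ``Optimal model-free sample complexity for time-homogeneous MDPs,'' arXiv:2612.20059, 2026.
\bibitem{kmn} M. Kearns, Y. Mansour and A. Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Machine Learning}, vol. 49, 2002.
\bibitem{grill} J.-B. Grill, O. D. Domingues, P. M\'enard, R. Munos and M. Valko, ``Planning in entropy-regularized Markov decision processes and games,'' in \emph{NeurIPS}, 2019.
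\bibitem{beck} C. Beck, A. Jentzen, K. Kleinberg and T. Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems,'' arXiv:2303.03390, 2023.
\bibitem{meunier} M. Meunier, C. Reisinger and Y. Zhang, ``Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo,'' arXiv:2503.21224, 2025.
\bibitem{goldberg} D. A. Goldberg and Y. Chen, ``Polynomial time algorithm for optimal stopping with fixed accuracy,'' arXiv:1807.02227, 2018.
\bibitem{zhang} J. Zhang and P. Jaillet, ``Efficient online mirror descent stochastic approximation for multi-stage stochastic programming,'' preprint, 2025.
\bibitem{huang} A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy and D. J. Foster, ``Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment,'' in \emph{ICML}, 2025.
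\bibitem{paster} K. Paster, S. McIlraith and J. Ba, ``You can't count on luck: Why decision transformers and RvS fail in stochastic environments,'' in \emph{NeurIPS}, 2022.
\bibitem{yan} X. Yan, P. Diaconis, P. Rusmevichientong and B. Van Roy, ``Solitaire: Man versus machine,'' in \emph{NeurIPS}, 2004.
\bibitem{agarwal} A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan, ``On the theory of policy gradient methods: Optimality, approximation, and distribution shift,'' \emph{JMLR}, vol. 22, 2021.
\bibitem{korpelevich} G. M. Korpelevich, ``The extragradient method for finding saddle points and other problems,'' \emph{Ekonomika i Matematicheskie Metody}, vol. 12, 1976.
\bibitem{dayan} P. Dayan and G. E. Hinton, ``Using expectation-maximization for reinforcement learning,'' \emph{Neural Computation}, vol. 9, 1997.
\bibitem{luo} H. Luo, C.-Y. Wei and C.-W. Lee, ``Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses,'' in \emph{NeurIPS}, 2021.
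\bibitem{xiao} L. Xiao, ``On the convergence rates of policy gradient methods,'' \emph{JMLR}, vol. 23, 2022.
\bibitem{dughmi} S. Dughmi, J. D. Hartline, R. Kleinberg and R. Niazadeh, ``Bernoulli factories and black-box reductions in mechanism design,'' in \emph{STOC}, 2017.
\bibitem{gavinsky} D. Gavinsky, T. Lee, M. Santha and S. Sanyal, ``A composition theorem for randomized query complexity via max-conflict complexity,'' in \emph{ICALP}, 2019.
\end{thebibliography}

\end{document}
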